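# THE MINIMAX ASYMPTOTIC RATE OF CONJUGATE GRADIENT METHODS WITH FINITE MEMORY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study line search methods that reduce to the linear conjugate gradient method on convex quadratics, do not depend on the number of variables, and use vectors from the last $m$ iterations only. For exact line searches and strongly convex $C^2$ functions, we identify the best asymptotic rate of convergence that such a method can guarantee. For every $m$ and every spectrum of the Hessian at the solution, this rate is attained by all members of the three-parameter family of Dai and Yuan, once Powell's restart criterion is given a shrinking tolerance and one additional stored gradient. The matching lower bound already holds on arbitrarily small $C^2$ perturbations of a quadratic. If only the condition number $\kappa$ is prescribed, the best convergence factor is $(\sqrt K-1)/(\sqrt K+1)$, where $K$ solves an explicit moment problem and $\sqrt K$ has the order of $\sqrt\kappa+\kappa/(m+1)$. For $m=1$ the factor is $(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$.

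## 1. INTRODUCTION

Suppose that the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

is to be solved from values of $f$ and of its gradient $g$. When $n$ is large, a common choice is the conjugate gradient iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{1.2}$$

with $g_k=g(x_k)$. Dai and Yuan [4] collected the classical choices of $\beta_k$ in the formula

$$\beta_k=\frac{\|g_k\|^2-\lambda_kg_k^Tg_{k-1}}{(1-\mu_k-\omega_k)\|g_{k-1}\|^2+\mu_kd_{k-1}^Ty_{k-1}-\omega_kd_{k-1}^Tg_{k-1}}. \tag{1.3}$$

Here $y_{k-1}=g_k-g_{k-1}$, $\lambda_k,\mu_k\in[0,1]$ and $\omega_k\in[0,1-\mu_k]$. They combined (1.3) with the criterion of Powell [19], which resets $d_k$ to $-g_k$ unless

$$|g_k^Tg_{k-1}|\le\xi\|g_k\|^2, \tag{1.4}$$

and proved descent and global convergence theorems. They interpreted a violation of (1.4) as a sign that $f$ is not behaving like a quadratic, and they ended by asking how efficient members of the family can be found.

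We measure efficiency by the *convergence factor*

$$\limsup_{k\to\infty}\,\bigl(f(x_k)-f(x^*)\bigr)^{1/(2k)}, \tag{1.5}$$

where $x^*$ is the minimizer. The factor is zero if the iteration terminates. The natural benchmark is the dimension-free bound $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of the linear method, where $\kappa$ is the condition number of $\nabla^2f(x^*)$. How close to it can one come by a good choice of the formula and of the restart criterion?

Restarting every $n$ steps gives $n$-step quadratic convergence (Cohen [1]), but this says nothing about runs shorter than $n$. Crowder and Wolfe [2] and Powell [18] showed that a wrong first direction can make the convergence only linear, even on a quadratic. Nemirovsky and Yudin [17] and Das Gupta et al. [5] exhibited poor worst-case behavior of particular formulae on strongly convex functions. Golub and Ye [7] used local orthogonality to bound the rate of an inexactly preconditioned linear method. Safeguards that look further back than (1.4) were proposed by Karimi and Vavasis [12] and by Hager and Zhang [10], and a combination with accelerated gradient steps was given in [13].

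The closest result known to us is due to Kuruzov, Dorofeev and Gasnikov [16]. They consider exact minimization over subspaces that contain $g_k$ and are built from the last $m$ gradients and steps. They prove a lower bound of order $\kappa/m$ on the number of iterations per digit when $\kappa$ is large compared with $m^2$, and they show that a window of order $\sqrt\kappa$ gives acceleration. Their class does not contain the methods (1.2), and their bounds match only in order.

This paper solves the minimax problem exactly for line search methods. We consider all dimension-independent methods that reduce to the linear conjugate gradient method and use no vector more than $m$ iterations old. To each set $\Sigma$ of eigenvalues we attach a number $r_m(\Sigma)$, defined by an extremal problem for quadratics, and we prove three things.

1. With exact line searches, no such method guarantees a factor below $r_m(\Sigma)$. One function defeats all of them, and its Hessian can be kept uniformly as close as we wish to a fixed matrix with spectrum in $\Sigma$.
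2. With a modified form of (1.4) and asymptotically exact line searches, every member of (1.3) has factor at most $r_m(\Sigma)$ whenever it converges to a minimizer whose Hessian has spectrum in $\Sigma$. The modification needs no knowledge of $\Sigma$. It costs one vector and one inner product per iteration, whatever $m$ is.
3. If $\Sigma$ is an interval with endpoint ratio $\kappa>1$, then $r_m(\Sigma)=(\sqrt K-1)/(\sqrt K+1)$, where $K$ solves a moment problem and

$$\max\Bigl\{\sqrt\kappa,\ \frac{\kappa}{m+1}\Bigr\}\le\sqrt K\le\sqrt{2\kappa}+\frac{2\kappa}{m+1}. \tag{1.6}$$

The class of methods and the criterion are defined in the next section. Section 3 introduces $r_m(\Sigma)$ and a conserved rational function on which the proofs rest. The three statements above are proved in Sections 4, 5 and 6. The last section discusses their scope.

## 2. METHODS OF FINITE REACH AND A RESTART CRITERION

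Fix an integer $m\ge1$. The *window* $W_k$ is the list of the vectors $g_j$ with $k-m\le j\le k$ and $d_j$ with $k-m\le j<k$, where indices below $1$ are omitted.

**Definition 2.1.** A method $x_{k+1}=x_k+\alpha_kd_k$ has *reach* $m$ if $d_k$ is a linear combination of the vectors in $W_k$, with coefficients that are functions of

- the index $k$, the values $f(x_1),\dots,f(x_k)$ and the stepsizes $\alpha_1,\dots,\alpha_{k-1}$, and
- the Gram matrices of $W_1,\dots,W_k$.

These functions are arbitrary, but are the same for all $n$. We write $\mathcal M_m$ for the set of methods of reach $m$ which, with exact line searches, generate the linear conjugate gradient iterates on every strictly convex quadratic and from every starting point.

Thus scalars may be remembered forever. The class $\mathcal M_1$ contains the family (1.3), with or without (1.4), the hybrid and minimal-$|\beta_k|$ methods discussed in [4], and the formulae of Dai and Liao [3] and of Hager and Zhang [9]. The class $\mathcal M_m$ contains the limited memory BFGS method with $m$ pairs and a scalar initial matrix (see [14]).

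**Algorithm 2.2.** Choose tolerances $\frac12\ge\xi_1\ge\xi_2\ge\dots>0$ with $\xi_j\to0$, for example $\xi_j=0.2/j$. The index $1$ counts as a restart. For $k\ge2$, let $\bar k<k$ be the latest restart index and put

$$c(k)=\bar k+m\lfloor (k-1-\bar k)/m\rfloor .$$

If

$$\max\bigl\{|g_k^Tg_{k-1}|,\ |g_k^Tg_{c(k)}|\bigr\}\le\xi_{k-\bar k}\|g_k\|^2, \tag{2.1}$$

compute $d_k$ from (1.2) and (1.3), with any parameters in the stated ranges. Otherwise restart with $d_k=-g_k$. Then find $\alpha_k>0$ such that

$$f(x_{k+1})\le f(x_k),\qquad |g_{k+1}^Td_k|\le-\sigma_kg_k^Td_k,\qquad 0\le\sigma_k\le\tfrac14. \tag{2.2}$$

The gradient $g_{c(k)}$ is a checkpoint, overwritten every $m$ iterations. For $m=1$, (2.1) is Powell's criterion with a shrinking tolerance. Conditions (2.2) hold for exact searches, and for strong Wolfe searches with curvature constant at most $\frac14$. On a convex quadratic with exact searches no restart occurs after the first index. Hence the algorithm belongs to $\mathcal M_m$ whenever its parameters are chosen from the data in Definition 2.1.

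We assume throughout that $g_k\neq0$. The next lemma follows the argument of [4, Theorem 3.1]. Write $\varrho_k=-g_k^Td_k/\|g_k\|^2$, and let $D_k$ be the denominator in (1.3).

**Lemma 2.3.** *Algorithm 2.2 satisfies $|\varrho_k-1|\le3\sigma_{k-1}$ for $k\ge2$, so that each $d_k$ is a descent direction. If $k$ is not a restart index, then $\|y_{k-1}\|\ge\|g_{k-1}\|$ and*

$$\min\{1,(1-\sigma_{k-1})\varrho_{k-1}\}\le \frac{D_k}{\|g_{k-1}\|^2}\le\max\{1,(1+\sigma_{k-1})\varrho_{k-1}\}. \tag{2.3}$$

*Proof.* At a restart $\varrho_k=1$. Otherwise assume inductively that $\frac14\le\varrho_{k-1}\le\frac74$. The quotient in (2.3) is a convex combination of $1$, $\varrho_{k-1}$ and a number within $\sigma_{k-1}\varrho_{k-1}$ of $\varrho_{k-1}$. This gives (2.3). By (2.1), the numerator in (1.3) lies between $\frac12\|g_k\|^2$ and $\frac32\|g_k\|^2$. Hence

$$|\varrho_k-1|=\frac{\beta_k|g_k^Td_{k-1}|}{\|g_k\|^2}\le\tfrac32\sigma_{k-1}\max\{\varrho_{k-1},\tfrac43\}\le3\sigma_{k-1}.$$

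Finally, $\|y_{k-1}\|^2\ge\|g_{k-1}\|^2+(1-2\xi_1)\|g_k\|^2$. □

## 3. CONJUGATE GRADIENT CHAINS ON QUADRATIC FUNCTIONS

Let $A$ be a symmetric matrix with spectrum in $[\ell,L]$, where $\ell>0$, and let $\kappa=L/\ell$.

**Definition 3.1.** A *chain* for $A$ of length $J\le\infty$ consists of nonzero vectors $g_0,\dots,g_J$, vectors $p_k$ and numbers $t_k>0$ such that

$$g_{k+1}=g_k+t_kAp_k,\quad g_k^Tp_k=-1,\quad g_{k+1}^Tp_k=0,\quad g_{k+1}^Tg_k=0\qquad(0\le k<J), \tag{3.1}$$

$$p_k=p_{k-1}-g_k/\|g_k\|^2\qquad(0<k<J). \tag{3.2}$$

It has *depth* $m$ if $g_i^Tg_j=0$ whenever $0<|i-j|\le m$.

With $d_k=\|g_k\|^2p_k$, a chain is a piece of a run of (1.2) with exact searches on $\frac12x^TAx$, along which all members of (1.3) agree. Its first direction need not be $-g_0$. Put

$$\gamma_k=\|g_k\|,\qquad v_k=g_k/\gamma_k,\qquad b_k=\gamma_k\gamma_{k+1}/t_k,\qquad q_k=\tfrac12g_k^TA^{-1}g_k .$$

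From (3.1) alone we get

$$t_k=2(q_k-q_{k+1})=\frac1{p_k^TAp_k}=y_k^TA^{-1}y_k\ge\frac{\gamma_k^2+\gamma_{k+1}^2}{L}, \tag{3.3}$$

and therefore

$$q_{k+1}\le(1-1/\kappa)q_k,\qquad b_k\le L/2,\qquad \|p_k\|^2(\gamma_k^2+\gamma_{k+1}^2)\le\kappa. \tag{3.4}$$

In a chain of depth $m$, (3.1) and (3.2) give $g_j^Tp_i=0$ for $i<j\le i+m+1$. Hence

$$p_i^Tp_j=\|p_i\|^2\qquad(i\le j\le i+m+1). \tag{3.5}$$

Let $R=(A-zI)^{-1}$, and define the rational function

$$\Phi(v,u;z)=(1+2v^TRu)^2-4(v^TRv)(u^TRu).$$

If $v,v'$ are orthonormal and $b>0$, the *function of the triple* $(v,v',b)$ is $\Phi(v,bv';z)$, which equals $\Phi(v',bv;z)$. We call the triple a *link* if its function equals $1$ at $z=0$.

**Lemma 3.2.** *(i) A step satisfying (3.1) gives a link $(v_k,v_{k+1},b_k)$. Conversely, a link and either one of $\gamma_k,\gamma_{k+1}$ determine a unique such step, and the dependence is continuous.*

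*(ii) For two consecutive steps satisfying (3.1), relation (3.2) holds if and only if*

$$Av_k+b_{k-1}v_{k-1}+b_kv_{k+1}=a_kv_k \tag{3.6}$$

*for some number $a_k$. In that case $a_k=\gamma_k^2(t_{k-1}^{-1}+t_k^{-1})$.*

*Proof.* (i) Put $h=v_k^TA^{-1}v_k$, $h'=v_{k+1}^TA^{-1}v_{k+1}$, $\eta=b_kv_k^TA^{-1}v_{k+1}$ and $\vartheta=\gamma_{k+1}/\gamma_k$. With $p_k=A^{-1}y_k/t_k$, the two middle equations of (3.1) read

$$1+\eta=b_kh/\vartheta,\qquad \eta=b_kh'\vartheta. \tag{3.7}$$

They imply $\eta(1+\eta)=b_k^2hh'$, which is the equation $\Phi(0)=1$. Conversely, this equation forces $\eta>0$, since $b_k^2hh'>\eta^2$ by the Cauchy–Schwarz inequality. Then (3.7) has a unique solution $\vartheta>0$.

(ii) The vector $e=p_{k-1}-p_k-v_k/\gamma_k$ is orthogonal to $v_k$. With the stated value of $a_k$ we have

$$\gamma_kAe=a_kv_k-b_{k-1}v_{k-1}-b_kv_{k+1}-Av_k.$$

So $e=0$ implies (3.6). If (3.6) holds with any coefficient, then $Ae$ is parallel to $v_k$. Hence $e^TAe=0$ and $e=0$. □

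Recurrence (3.6), with consecutive vectors orthonormal, is a form of Ragnisco's discrete Neumann system [20]. It is known to be integrable, and conserved functions like $\Phi$ are standard in the theory of Jacobi matrices [21]. We need the following form of the conservation law.

**Lemma 3.3.** *Let $v$ be a unit vector, and let $u^-,u^+$ be orthogonal to $v$ and satisfy $Av+u^-+u^+=av$. Let $\hat A$ be the compression of $A$ to $v^\perp$, and put $\hat R=(\hat A-zI)^{-1}$ and $h=v^TRv$. Then*

$$(a-z)h=1+v^TRu^-+v^TRu^+, \tag{3.8}$$

$$\Phi(v,u^-;z)=\Phi(v,u^+;z)=1+4h\,(u^-)^T\hat Ru^+. \tag{3.9}$$

*Proof.* We have $R(u^-+u^+)=(a-z)Rv-v$, which gives (3.8). For $u,u'\perp v$, block inversion gives

$$h\,u^T\hat Ru'=h\,u^TRu'-(u^TRv)(v^TRu').$$

For $u=u^+$ and $u'=u^-+u^+$, the right side equals $v^TRu^+$. Subtracting the case $u=u'=u^+$ yields

$$h\,(u^+)^T\hat Ru^-=v^TRu^++(v^TRu^+)^2-h\,(u^+)^TRu^+=\tfrac14\bigl(\Phi(v,u^+;z)-1\bigr).$$

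The left side is symmetric in $u^-$ and $u^+$. □

Thus all links of a chain have the same function $\Phi$. Put $w=u^++u^-$ and $w'=u^+-u^-$, and let $w_j,w_j'$ be their components in the eigenspace of $\hat A$ with eigenvalue $\hat\lambda_j$. Then (3.9) becomes

$$\Phi(z)-1=h(z)\sum_j\frac{\|w_j\|^2-\|w_j'\|^2}{\hat\lambda_j-z}. \tag{3.10}$$

Here $h$, $\hat A$ and $w=(v^TAv)v-Av$ depend on $v$ only.

**Lemma 3.4.** *A chain has depth $m$ if either of the following conditions holds:*

*(a) $\Phi(z)=1+O(z^{-m-1})$ as $z\to\infty$;*

*(b) for one index $c\le J-m$, the vector $g_c$ is orthogonal to $g_{c+1},\dots,g_{c+m}$.*

*Conversely, a chain of depth $m$ and length $J\ge m+1$ satisfies (a). If $\Phi\equiv1$, all gradients of the chain are mutually orthogonal.*

*Proof.* Suppose that the chain has depth $j\ge1$, and let $1\le k\le J-j$. Apply (3.9) with $v=v_k$, $u^-=b_{k-1}v_{k-1}$ and $u^+=b_kv_{k+1}$. By (3.6), for $i\le j-1$ the vector $\hat A^iu^+$ is a combination of $v_{k+1},\dots,v_{k+i+1}$ with nonzero last coefficient. Also $u^-$ is orthogonal to $v_{k+1},\dots,v_{k+j-1}$. Expanding $h$ and $\hat R$ at infinity, we obtain

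$$\Phi(z)-1=C_k\,(v_{k-1}^Tv_{k+j})\,z^{-j-1}+O(z^{-j-2}),\qquad C_k\ne0 .$$

The left side does not depend on $k$. So the inner products at distance $j+1$ either all vanish or are all nonzero, according to whether the coefficient of $z^{-j-1}$ vanishes. Every chain has depth $1$, and the assertions follow by induction on $j$. □

From now on, $\Sigma\subset(0,\infty)$ is a finite set or a compact interval, with least element $\ell$ and greatest element $L$. Let $\Theta_J$ be the supremum of $q_J/q_0$ over all chains of length $J$ and depth $m$, for matrices of any order with spectrum in $\Sigma$. Put $\Theta_J=0$ if there is no such chain. Since $\Theta_{J+J'}\le\Theta_J\Theta_{J'}$, we may define

$$r_m(\Sigma)=\lim_{J\to\infty}\Theta_J^{1/(2J)}=\inf_J\Theta_J^{1/(2J)}. \tag{3.11}$$

By (3.4), $r_m(\Sigma)<1$.

For finite $\Sigma$, let $A_\Sigma$ be the diagonal matrix having each element of $\Sigma$ as a double eigenvalue. By (3.6), a chain lies in the smallest invariant subspace containing $g_0$ and $g_1$. Hence every chain with spectrum in $\Sigma$ is isometric to a chain for $A_\Sigma$.

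**Lemma 3.5.** *If $\Sigma$ is finite and $r=r_m(\Sigma)>0$, then $A_\Sigma$ has an infinite chain of depth $m$ with $q_k^{1/(2k)}\to r$.*

*Proof.* Let $0<r'<r$. Take a chain of depth $m$ with $q_J\ge\frac12r^{2J}q_0$, and let $k$ minimize $q_k/r'^{2k}$. Then $q_{k+j}\ge r'^{2j}q_k$ for $j\le J-k$. Moreover $\frac12r^{2J}q_0\le q_k\le r'^{2k}q_0$, so $J-k\to\infty$ as $J\to\infty$.

Shift the index $k$ to $0$ and normalize $q_0=1$. For each fixed $j$, both $\gamma_j$ and $t_j$ are bounded above and away from zero, by (3.3). A diagonal subsequence, with $J-k\to\infty$ and $r'\to r$, converges to an infinite chain of depth $m$. It satisfies $r^{2j}\le q_j\le\Theta_j$. □

We can also say exactly when $r_m(\Sigma)$ vanishes.

**Proposition 3.6.** *For finite $\Sigma$, $r_m(\Sigma)=0$ if and only if $m\ge2|\Sigma|-1$.*

*Proof.* Let $\Pi(z)=\prod_{\lambda\in\Sigma}(\lambda-z)$. For a long chain of depth $m$, the polynomial $\Pi^2(\Phi-1)$ vanishes at $0$ and has degree at most $2|\Sigma|-m-1$. If $m\ge2|\Sigma|-1$, it is zero. The gradients are then mutually orthogonal in a space of dimension $2|\Sigma|$, so $\Theta_J=0$ for large $J$.

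Now let $m\le2|\Sigma|-2$ and $A=A_\Sigma$. Take a unit vector $v$ with a nonzero component in every eigenspace. The eigenvalues of $\hat A$ are the points of $\Sigma$ and the $|\Sigma|-1$ simple zeros of $h$. Since $1/h=v^TAv-z-w^T\hat Rw$, we have $w_j\ne0$ at each zero of $h$. For $c>0$ write

$$-\frac{cz}{\Pi(z)^2h(z)}=\sum_j\frac{c_j}{\hat\lambda_j-z}.$$

Then $c_j=O(c)$, and $c_j<0$ when $\hat\lambda_j\in\Sigma$. For small $c$ we can therefore choose $w'$ with $\|w_j'\|^2=\|w_j\|^2-c_j$. By (3.10), this gives a link with $\Phi=1-cz/\Pi^2$.

Because $\Phi\not\equiv1$, (3.9) shows that (3.6) can be continued forever with $b_k>0$. By Lemma 3.4(a) the resulting chain has depth $m$. The links with this function form a compact set, since $b\le L/2$ and $b\to0$ would force $\Phi\to1$. Hence $q_{k+1}/q_k$ is bounded away from zero, and $r_m(\Sigma)>0$. □

## 4. A LOWER BOUND FOR ALL METHODS OF FINITE REACH

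We first describe runs that no method in $\mathcal M_m$ can tell from a run on a quadratic. The idea of viewing a perturbed recurrence as an exact one for a larger matrix goes back to Greenbaum [8].

**Lemma 4.1.** *Let $p_0=0,p_1,p_2,\dots$ have strictly increasing norms and satisfy (3.5). Let $t_k>0$, and suppose that a differentiable strictly convex $f$ and points $x_k$ satisfy, for all $k\ge1$,*

$$x_{k+1}=x_k+t_kp_k,\qquad g(x_k)=\frac{p_{k-1}-p_k}{\|p_{k-1}-p_k\|^2},\qquad f(x_k)-f(x_{k+1})=\frac{t_k}2. \tag{4.1}$$

*Then every method in $\mathcal M_m$, started at $x_1$ with exact line searches, generates the points $x_k$.*

*Proof.* Fix $N$. Choose $\tilde p_0=0,\tilde p_1,\dots,\tilde p_N$ in $\mathbb R^N$ with mutually orthogonal increments and $\|\tilde p_k\|=\|p_k\|$. Define $\tilde g_1,\dots,\tilde g_N$ from them as in (4.1), and put $\tilde g_{N+1}=0$. Then $\tilde g_j^T\tilde p_i$ equals $-1$ for $j\le i$ and $0$ for $j>i$.

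The matrix $B$ defined by $t_kB\tilde p_k=\tilde g_{k+1}-\tilde g_k$ satisfies $\tilde p_i^TB\tilde p_k=\delta_{ik}/t_k$. It is therefore symmetric and positive definite. Take the quadratic with Hessian $B$ whose value and gradient at the origin are $f(x_1)$ and $\tilde g_1$. From the origin, the linear conjugate gradient method takes the steps $t_k\tilde p_k$ and meets the gradients $\tilde g_k$ and the values $f(x_k)$.

Run a method from $\mathcal M_m$ on both functions. On the quadratic its directions are $c_k\tilde p_k$ with $c_k\ne0$, and its stepsizes are $t_k/c_k$. Suppose that on $f$ it has reached $x_k$ along the directions $c_jp_j$, $j<k$. By (3.5), any $m+2$ consecutive vectors $p_j$ have the same Gram matrix as the corresponding $\tilde p_j$. So the data in Definition 2.1 agree in the two runs, and the method chooses the same coefficients.

Equality of the Gram matrices also preserves linear relations, so $d_k=c_kp_k$. Since $g(x_{k+1})^Tp_k=0$, the exact search ends at $x_{k+1}$. This proves the claim for $k\le N$, and $N$ is arbitrary. □

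The next theorem shows that every infinite chain of depth $m$ can be entered from an ordinary start, under an arbitrarily small perturbation, without any window revealing it.

**Theorem 4.2.** *Let a positive definite matrix $A$ of order $n$, with least eigenvalue $\ell$, have an infinite chain of depth $m$. Put $\bar A=A\oplus\ell I_{m+2}$. For every $\varepsilon\in(0,\ell)$ there are a function $f\in C^\infty(\mathbb R^{n+m+2})$ and a starting point with the following properties.*

*(i) $\|\nabla^2f(x)-\bar A\|\le\varepsilon$ for all $x$, and $f(x)=\frac12x^T\bar Ax$ near the origin.*

*(ii) With exact line searches, all methods in $\mathcal M_m$ generate the same iterates. After finitely many iterations their gradients are those of the chain, padded with zeros.*

*Proof.* Denote the chain by $\hat g_k,\hat p_k,t_k$, $k\ge0$, and its function by $\Phi_0$. By Lemma 3.4, $\Phi_0=1+O(z^{-m-1})$ and $\Phi_0\not\equiv1$. We use two small numbers $\tau$ and $s$. The symbol $o(1)$ refers to $s\to0$ with $\tau$ fixed, and is uniform in the indices. Constants $C$ depend only on the extreme eigenvalues $\ell,L$ of $A$.

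*Step 1: extending the chain backwards.* Suppose that a link $(v_k,v_{k+1},b_k)$ with function $\Phi_k\not\equiv1$ has been constructed, where $k\le0$. Put

$$u^+=b_kv_{k+1},\qquad u^-=(v_k^TAv_k)v_k-Av_k-u^+.$$

By (3.9), $u^-\ne0$, and $(u^-/\|u^-\|,v_k,\|u^-\|)$ is a link. We call it the exact predecessor. If $\|u^-\|<\tau$, we stop and put $k_*=k$.

Otherwise we use the notation of (3.10). Replace each $w_j'$ by a vector $w_j''$ in the same eigenspace and with the same direction (any direction if $w_j'=0$), such that

$$\|w_j''\|^2=(1-s)\|w_j'\|^2+s\|w_j\|^2 .$$

Define $b_{k-1}v_{k-1}=\frac12(w-w'')$ with $\|v_{k-1}\|=1$ and $b_{k-1}>0$. Formula (3.10), applied to the pair $\frac12(w\mp w'')$, shows that this vector is nonzero and that $(v_{k-1},v_k,b_{k-1})$ is a link with

$$\Phi_{k-1}-1=(1-s)(\Phi_k-1). \tag{4.2}$$

Since $(\sqrt x-\sqrt y)^2\le|x-y|$ and $\|u^\pm\|\le L/2$, we have

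$$\|w''-w'\|^2\le s(\|w\|^2+\|w'\|^2)\le sL^2.$$

Thus (3.6) holds at the index $k$ with an error of at most $L\sqrt s/2$. For small $s$ we also have $\tau/2\le b_{k-1}\le L/2$.

The new links therefore lie in a compact set. Take a bounded number of consecutive links that begin at a negative index, and let $s\to0$. Every limit satisfies (3.6) exactly, and by (4.2) it satisfies condition (a) of Lemma 3.4. So *every such limit comes from a chain of depth $m$.*

It follows that the construction stops when $s$ is small. If it did not stop for a sequence $s\to0$, then by (4.2) we could choose $n$ consecutive links so far back that their functions tend to $1$. The limit would be a chain with $n+1$ mutually orthogonal gradients in $\mathbb R^n$.

By Lemma 3.2(i), the new links extend $\hat g_k,\hat p_k,t_k$ to all $k\ge k_*$, with (3.1), (3.3) and (3.4) holding exactly. Put $\gamma_k=\|\hat g_k\|$, $\pi_k=\|\hat p_k\|$ and $\hat e_k=\hat p_k/\pi_k$. Put $\Gamma_{ij}=\Gamma_{ji}=\pi_i/\pi_j$ for $i\le j$. The italicized statement, together with (3.2) and (3.5), gives

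$$\gamma_k(\hat p_{k-1}-\hat p_k)=v_k+o(1)\quad(k>k_*),\qquad \hat e_i^T\hat e_j=\Gamma_{ij}+o(1)\quad(|i-j|\le m+1). \tag{4.3}$$

The errors vanish for $k\ge1$ and for $i,j\ge0$, respectively. In a chain, $\pi_{k-1}^2/\pi_k^2=1-(\pi_k\gamma_k)^{-2}\le1-1/\kappa$. Hence for small $s$

$$\pi_{k-1}/\pi_k\le\theta:=\bigl(1-1/(2\kappa)\bigr)^{1/2}\qquad(k>k_*). \tag{4.4}$$

Let $g^\circ,p^\circ$ belong to the exact predecessor at $k_*$. Since $\|g^\circ\|\|p^\circ\|\ge1$, we have

$$\tau>\|g^\circ\|\gamma_{k_*}\,(p^\circ)^TAp^\circ\ge\ell\gamma_{k_*}\|p^\circ\|.$$

Relation (3.2) holds for this predecessor, so

$$\|\gamma_{k_*}\hat p_{k_*}+v_{k_*}\|\le\tau/\ell. \tag{4.5}$$

*Step 2: making the inner products exact.* By a block we mean a principal submatrix on $m+2$ consecutive indices. A block of $\Gamma$ is determined by the ratios $\pi_{k-1}/\pi_k$, and its leading minors are products of the numbers $1-\pi_{k-1}^2/\pi_k^2$. By (4.4), these blocks are uniformly positive definite. By (4.3), there is then a positive $\delta=o(1)$ for which all blocks of

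$$Z_{ij}=\Gamma_{ij}-(1-\delta)\hat e_i^T\hat e_j=\delta\Gamma_{ij}+(1-\delta)(\Gamma_{ij}-\hat e_i^T\hat e_j)$$

are positive definite.

Choose $\zeta_k\in\mathbb R^{m+2}$, for $k_*\le k\le m+1$, with $\zeta_i^T\zeta_j=Z_{ij}$ whenever $|i-j|\le m+1$. This can be done one vector at a time: realize the next block as a Gram matrix, and map its first $m+1$ vectors orthogonally onto those already chosen. The unit vectors $e_k'=(\sqrt{1-\delta}\,\hat e_k,\zeta_k)$ have inner products $\Gamma_{ij}$ for $|i-j|\le m+1$. Identifying $\mathbb R^n$ with a subspace of $\mathbb R^{n+m+2}$, we have $e_k'=\hat e_k+o(1)$.

The systems $e_0',\dots,e_{m+1}'$ and $\hat e_0,\dots,\hat e_{m+1}$ have the same nonsingular Gram matrix, which does not depend on $s$. After orthonormalization, the first is carried to the second by $m+2$ plane rotations through angles $o(1)$. So there is an orthogonal $Q=I+o(1)$ with $Qe_k'=\hat e_k$ for $0\le k\le m+1$. Define

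$$p_{k_*-1}=0,\qquad p_k=\pi_kQe_k'\quad(k_*\le k\le m+1),\qquad p_k=\hat p_k\quad(k\ge0).$$

The two definitions agree where they overlap. The vectors $p_k$ have increasing norms and satisfy (3.5) exactly, and $\|p_k-\hat p_k\|=o(1)\pi_k$.

*Step 3: the function.* For $k\ge k_*$ put

$$x_k=-\sum_{j\ge k}t_jp_j,\qquad g_k=\frac{p_{k-1}-p_k}{\|p_{k-1}-p_k\|^2},\qquad f_k=\frac12\sum_{j\ge k}t_j .$$

Let $q(x)=\frac12x^T\bar Ax$ and $\hat x_k=A^{-1}\hat g_k$. Then $t_j\hat p_j=\hat x_{j+1}-\hat x_j$ and $f_k=q(\hat x_k)$. By (3.4), $\sum_{j\ge k}t_j\pi_j\le C\|\hat x_k\|$, and so $\|x_k-\hat x_k\|=o(1)\|\hat x_k\|$.

Also $\pi_{k-1}$ and $\pi_k$ are at most $\sqrt\kappa/\gamma_k$. Thus (4.3) and (4.5) give $\|g_k-\hat g_k\|\le(C\tau+o(1))\gamma_k$. Consequently

$$\|g_k-\bar Ax_k\|\le(C\tau+o(1))\|x_k\|,\qquad |f_k-q(x_k)|=o(1)\|x_k\|^2, \tag{4.6}$$

and both left sides vanish for $k\ge1$.

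For small $s$ we have $q(x_{k+1})\le\theta^2q(x_k)$. With $c_0=(1-\theta)/4$, the ellipsoids $\{x:q(x-x_k)\le c_0^2q(x_k)\}$ are therefore disjoint and avoid the origin. Let $\chi$ be a fixed smooth function equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Define

$$f(x)=q(x)+\sum_{k=k_*}^0\chi\Bigl(\frac{q(x-x_k)}{c_0^2q(x_k)}\Bigr)\Bigl[f_k-q(x_k)+(g_k-\bar Ax_k)^T(x-x_k)\Bigr].$$

Then $f(x_k)=f_k$ and $g(x_k)=g_k$ for all $k\ge k_*$. By (4.6), each term of the sum has a Hessian of norm at most $C\tau+o(1)$, and the supports are disjoint. Choosing first $\tau$ and then $s$ small gives (i). In particular $f$ is strongly convex. After a shift of the index, Lemma 4.1 gives (ii) for the starting point $x_{k_*}$. □

On this function, $g_k^Tg_{k-1}=g_k^Td_{k-1}=0$ at every iteration. Thus (1.4) holds for every $\xi$, and (1.3) takes the same value however its parameters are chosen.

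## 5. CONVERGENCE PROPERTIES OF THE THREE-PARAMETER FAMILY

We now show that Algorithm 2.2 does no worse than the chains of depth $m$. Write $F_k=f(x_k)-f(x^*)$.

**Assumption 5.1** (with parameter $\varepsilon\le\ell/2$). There are a symmetric matrix $A$ with spectrum in $\Sigma$, a stationary point $x^*$ and an index $k_0$ with the following properties. On some convex set containing $x^*$ and all $x_k$ with $k\ge k_0$, the function $f$ is $C^2$ and $\|\nabla^2f-A\|\le\varepsilon$. Moreover, $\sigma_k\le\varepsilon$ for $k\ge k_0$.

**Lemma 5.2.** *Fix $J\ge1$ and $\theta>0$. Take a sequence of runs of Algorithm 2.2, in arbitrary dimensions, that satisfy Assumption 5.1 with $\varepsilon\to0$. In each run let $k>k_0$ be an index such that*

- *$F_{k+J}\ge\theta F_k$,*
- *none of $k+1,\dots,k+J-1$ is a restart index, and*
- *either $k$ is a restart index or $k+1$ is not.*

*Relabel $k$ as $0$, and normalize so that $x^*=0$ and $\|g_0\|=1$. Then, up to isometries, the data of these $J$ steps converge along a subsequence. The limit is a run with exact searches and nonzero gradients on a quadratic with spectrum in $\Sigma$. It satisfies $g_j^Td_j=-\|g_j\|^2$ for $0\le j<J$, and*

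$$d_j=-g_j+\frac{\|g_j\|^2-\lambda_jg_j^Tg_{j-1}}{\|g_{j-1}\|^2}\,d_{j-1}\qquad(0<j<J). \tag{5.1}$$

*Proof.* The normalization scales all vectors by a common factor and all function values by its square, which changes neither the algorithm nor the Hessian. We have

$$\|g_j-Ax_j\|\le\varepsilon\|x_j\|,\qquad |F_j-\tfrac12x_j^TAx_j|\le\tfrac\varepsilon2\|x_j\|^2,\qquad \theta F_0\le F_j\le F_0.$$

So $\|x_j\|$ and $\|g_j\|$ are bounded above and away from zero.

If $0$ is a restart index, then $\|d_0\|=1$. Otherwise Lemma 2.3 gives $\|y_0\|\ge1$, whence $\|x_1-x_0\|\ge1/(2L)$. Since $\frac\ell2\|x_1-x_0\|\|d_0\|\le d_0^Ty_0\le3$, we get $\|d_0\|\le12\kappa$. By (2.3), $0<\beta_j\le8\|g_j\|^2/\|g_{j-1}\|^2$ for $0<j<J$. Hence all $d_j$ are bounded. The stepsizes are bounded because $\|d_j\|\ge\|g_j\|/4$.

All these vectors lie in the span of $x_0,d_0,g_0,\dots,g_J$. If $\Sigma$ is an interval, compress $A$ to this span. If $\Sigma$ is finite, restrict $A$ to the invariant subspace that the span generates, which has dimension at most $|\Sigma|(J+3)$. In both cases the dimension is bounded, the spectrum stays in $\Sigma$, and the displayed estimates persist.

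We may therefore pass to a convergent subsequence, including the matrices and the parameters. The properties of the limit follow from (2.2) and Lemma 2.3. □

**Theorem 5.3.** *Let $r_m(\Sigma)<r<1$. There are an integer $N$ and a number $\varepsilon>0$, depending only on $r$, $m$, $\Sigma$ and $\{\xi_j\}$, such that every run of Algorithm 2.2 satisfying Assumption 5.1 has*

$$F_{k+N}\le r^{2N}F_k\qquad\text{for all }k>k_0. \tag{5.2}$$

*In particular, $N$ and $\varepsilon$ are independent of the dimension and of $\lambda_k,\mu_k,\omega_k$.*

*Proof.* Choose $r'\in(r_m(\Sigma),r)$ and $J\ge2m$ with $\Theta_J<r'^{2J}$.

We first consider steps taken long after a restart. We claim that there are $N_1$ and $\varepsilon_1$ such that, for $\varepsilon\le\varepsilon_1$ and $k>k_0$,

$$F_{k+J}\le r'^{2J}F_k\quad\text{if no restart index lies in }(k-N_1,k+J]. \tag{5.3}$$

If not, apply Lemma 5.2 to counterexamples with $N_1\to\infty$ and $\varepsilon\to0$. The tolerances in (2.1) tend to zero, so consecutive gradients are orthogonal in the limit. By (5.1), the limit is a chain. One of the indices $c=0,\dots,m-1$ is a checkpoint, and we may assume that it is the same along the sequence. In the limit, $g_c$ is orthogonal to $g_{c+1},\dots,g_{c+m}$. By Lemma 3.4(b) the chain has depth $m$. But $q_J/q_0\ge r'^{2J}>\Theta_J$, a contradiction.

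Now choose $N$ so large that

$$r'^{\,N-1-2N_1-2J}\le r^N. \tag{5.4}$$

We next consider restarts that are close together. We claim that, for small enough $\varepsilon$ and $k>k_0$,

$$F_{k+j}\le r^{2N}F_k\quad\text{if }k\text{ and }k+j\text{ are consecutive restart indices and }j\le N. \tag{5.5}$$

If not, apply Lemma 5.2 to counterexamples with a fixed $j$. The limit has $d_0=-g_0$. By (5.1) and induction, it is a run of the linear conjugate gradient method. Hence $g_j$ is nonzero and orthogonal to $g_0,\dots,g_{j-1}$. Since $\xi_j>0$, (2.1) holds at the index $j$ far along the sequence. This contradicts the restart there.

Finally, consider the indices $k,\dots,k+N$. If they contain two restart indices, (5.2) follows from (5.5) and the monotonicity of $F$. Otherwise they split into at most two intervals, with at least $N-1$ steps in total, in which only the first index can be a restart. Discard the first $N_1$ steps of each interval and cut the rest into pieces of $J$ steps, losing fewer than $J$ further steps in each. Then (5.3) and (5.4) give (5.2). □

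Let $\mathcal F(\Sigma)$ be the class of strongly convex $C^2$ functions, in any number of variables, whose Hessian at the minimizer has spectrum in $\Sigma$. The following is our main result.

**Theorem 5.4.** *Let $m\ge1$, and let $\Sigma\subset(0,\infty)$ be a finite set or a compact interval.*

*(i) Suppose that a run of Algorithm 2.2 with $\sigma_k\to0$ converges to a stationary point $x^*$, that $f$ is $C^2$ near $x^*$, and that $\nabla^2f(x^*)$ has spectrum in $\Sigma$. Then its convergence factor is at most $r_m(\Sigma)$.*

*(ii) With exact line searches,*

$$\min_{\text{method}\,\in\,\mathcal M_m}\ \ \sup_{f\in\mathcal F(\Sigma),\ x_1}\ \ \limsup_{k\to\infty}F_k^{1/(2k)}=r_m(\Sigma),$$

*and Algorithm 2.2 attains the minimum for every choice of its parameters.*

*Proof.* In (i), Assumption 5.1 holds for every $\varepsilon$, with $A=\nabla^2f(x^*)$ and a large $k_0$. So (i) follows from Theorem 5.3.

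For the upper bound in (ii), it remains to check that $x_k\to x^*$. Let the eigenvalues of $\nabla^2f$ lie in $[\ell_0,L_0]$ on the compact initial level set, where $\ell_0>0$. If $k+1$ is a restart index, then $F_{k+1}-F_{k+2}\ge\|g_{k+1}\|^2/(2L_0)$. If it is not, then $\|y_k\|\ge\|g_k\|$, and the exact search gives

$$F_k-F_{k+1}\ge\frac{\ell_0}2\|x_{k+1}-x_k\|^2\ge\frac{\ell_0}{2L_0^2}\|g_k\|^2 .$$

Hence $\liminf\|g_k\|=0$. Strong convexity and monotonicity give $x_k\to x^*$.

For finite $\Sigma$ with $r_m(\Sigma)>0$, the lower bound follows from Lemma 3.5 and Theorem 4.2. If $r_m(\Sigma)=0$, there is nothing to prove. For an interval, Theorem 6.1 below, whose proof uses only Section 3, provides a finite subset with the same value of $r_m$. □

By Proposition 3.6, for finite $\Sigma$ some method in $\mathcal M_m$ guarantees R-superlinear convergence on $\mathcal F(\Sigma)$ if and only if $m\ge2|\Sigma|-1$.

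## 6. THE OPTIMAL FACTOR FOR A GIVEN CONDITION NUMBER

In this section $\Sigma=[\ell,L]$ and $\kappa=L/\ell>1$. For an interval $\mathcal I=[\ell',L']$ with $0<\ell'<L'$, put

$$r=\frac{\sqrt{L'}-\sqrt{\ell'}}{\sqrt{L'}+\sqrt{\ell'}},\qquad x(\theta)=\ell'\cos^2\frac\theta2+L'\sin^2\frac\theta2=c\,|1-re^{i\theta}|^2, \tag{6.1}$$

where $c=(\sqrt{\ell'}+\sqrt{L'})^2/4$. The arcsine law $\nu_{\mathcal I}$ is the distribution of $x(\theta)$ for uniformly distributed $\theta$. We call $\mathcal I$ *admissible* if some probability measure $\nu$ on $\mathcal I\cap[\ell,L]$ satisfies

$$\int x^j\,d\nu=\int x^j\,d\nu_{\mathcal I}\qquad(j=-1,0,\dots,m). \tag{6.2}$$

The interval $[\ell,L]$ is itself admissible. The cases $j=\pm1$ give $(\ell'+L')/2\le L$ and $\sqrt{\ell'L'}\ge\ell$. Hence

$$\ell^2/(2L)\le\ell'<L'\le2L. \tag{6.3}$$

By weak compactness, the maximum

$$K=K_m(\kappa)=\max\{L'/\ell' :\ [\ell',L']\text{ is admissible}\} \tag{6.4}$$

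is attained. By scaling, it depends only on $m$ and $\kappa$.

**Theorem 6.1.** *We have $r_m([\ell,L])=(\sqrt K-1)/(\sqrt K+1)$. The same value is taken by $r_m$ on some subset of $[\ell,L]$ with at most $m+2$ points.*

The proof uses the exponential representation familiar from the Markov moment problem. It also uses the following classical fact (see the appendix of [15]). Suppose that $G$ is analytic off $[\ell,L]$, is real on the rest of the real axis, maps the upper half-plane into itself, and satisfies $-zG(z)\to1$ at infinity. Then $G(z)=\int(x-z)^{-1}d\nu(x)$ for a probability measure $\nu$ on $[\ell,L]$.

*Proof. Step 1: a chain with the stated rate.* Let $\mathcal I$ attain (6.4). By Carathéodory's theorem, we may assume that $\nu$ has at most $m+2$ atoms $x(\theta_i)$, with masses $\nu_i$. Let $U$ be the direct sum of the plane rotations through the angles $\theta_i$, and put

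$$v_0=\bigoplus_i(\sqrt{\nu_i},0),\qquad v_k=U^kv_0,\qquad A=c\bigl((1+r^2)I-r(U+U^T)\bigr).$$

The eigenvalues of $A$ are the atoms of $\nu$. Since $\cos j\theta$ is a polynomial of degree $j$ in $x(\theta)$, (6.2) gives $v_k^Tv_{k+j}=0$ for $1\le j\le m$. Relation (3.6) holds with $a_k=c(1+r^2)$ and $b_k=cr$.

At $z=0$, (6.2) gives $h=h'=1/(c(1-r^2))$, and (3.8) gives $\eta=r^2/(1-r^2)$. So (3.7) holds with $\vartheta=r$. We obtain an infinite chain of depth $m$ with $q_{k+1}=r^2q_k$.

*Step 2: the interval of an arbitrary chain.* Take any chain $g_0,\dots,g_{N+1}$ of depth $m$ with spectrum in $[\ell,L]$, where $N\ge m$. With $V=(v_0,\ b_0v_1)$ we have

$$\Phi=-4\det H,\qquad H(z)=V^TRV+\tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

For $\operatorname{Im}z>0$, the matrix $\operatorname{Im}H$ is positive definite. Both eigenvalues of $H$ then lie in the upper half-plane, so $\Phi(z)\notin(-\infty,0]$.

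For real $z\notin[\ell,L]$, the derivative $H'(z)$ is positive definite. If $z<\ell$, then $H_{11}>0$, so $\Phi(z)<0$ exactly when $H(z)$ is positive definite. This happens on an interval $(\ell',\ell)$, and $\Phi'<0$ there. In the same way, for $z>L$ we have $\Phi(z)<0$ exactly on an interval $(L,L')$, where $H$ is negative definite and $\Phi'>0$. If an interval is empty, we put $\ell'=\ell$ or $L'=L$. Since $\Phi(0)=\Phi(\infty)=1$, we have $\ell'>0$ and $L'<\infty$.

*Step 3: the interval $\mathcal I=[\ell',L']$ is admissible.* In the upper half-plane, the principal branch of $\log\Phi$ has bounded imaginary part and vanishes at infinity. Poisson's formula gives

$$\log\Phi(z)=\int\frac{\chi(x)}{x-z}\,dx,\qquad \chi(x)=\frac1\pi\arg\Phi(x+i0)\in[-1,1].$$

By Step 2, apart from finitely many points, $\chi=0$ outside $\mathcal I$, $\chi=-1$ on $(\ell',\ell)$, and $\chi=1$ on $(L,L')$. The Cauchy transform of $\nu_{\mathcal I}$ is

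$$G_{\mathcal I}(z)=\frac1{L'-z}\exp\Bigl(\frac12\int_{\ell'}^{L'}\frac{dx}{x-z}\Bigr).$$

Therefore

$$G(z):=G_{\mathcal I}(z)\sqrt{\Phi(z)}=\frac1{L-z}\exp\Bigl(\int_\ell^L\frac{1+\chi(x)}{2}\,\frac{dx}{x-z}\Bigr).$$

For $\operatorname{Im}z>0$, the argument of $G$ lies between those of $1/(L-z)$ and $1/(\ell-z)$, and hence in $(0,\pi)$. By the fact quoted above, $G$ is the Cauchy transform of a probability measure $\nu$ on $[\ell,L]$. Now $\Phi(0)=1$ gives $G(0)=G_{\mathcal I}(0)$, and Lemma 3.4 gives $G-G_{\mathcal I}=O(z^{-m-2})$. These are the equations (6.2).

*Step 4: a spectral bound.* Let $T$ be the symmetric tridiagonal matrix with diagonal $a_1,\dots,a_N$ and off-diagonal $-b_1,\dots,-b_{N-1}$. We show that its spectrum lies in $\mathcal I$. Fix a real $z\notin\mathcal I$, and put

$$h_k=v_k^TRv_k,\qquad \psi_k=|h_k|^{1/2},\qquad \eta_k=b_kv_k^TRv_{k+1}.$$

Since $\Phi(z)\ge0$ and $R$ is definite,

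$$|1+2\eta_k|\ge2b_k\psi_k\psi_{k+1}\ge2|\eta_k| .$$

This forces $\eta_k\ge-\frac14$, and so $\frac12+\eta_k\ge b_k\psi_k\psi_{k+1}$. By (3.8),

$$b_{k-1}\psi_{k-1}+b_k\psi_{k+1}\le\pm(a_k-z)\psi_k,$$

with the plus sign for $z<\ell'$ and the minus sign for $z>L'$. For $u\in\mathbb R^N$, use $2|u_ku_{k+1}|\le u_k^2\psi_{k+1}/\psi_k+u_{k+1}^2\psi_k/\psi_{k+1}$. We get $\pm u^T(T-zI)u\ge0$, as required.

*Step 5: the rate.* Let $P$ be the Chebyshev polynomial of degree $N-1$ for $\mathcal I$, scaled so that $P(0)=1$. Then $|P|\le2r^{N-1}$ on $\mathcal I$, with $r$ as in (6.1). The polynomial $(1-P(x))/x$ has degree less than $N-1$, so its value at $T$ has a zero $(1,N)$ entry. As in [6], it follows that

$$|(T^{-1})_{1N}|\le2r^{N-1}/\ell'.$$

Put $S_k=t_0+\dots+t_{k-1}$ and $u_k=S_k/\gamma_k$. By the formulae for $a_k$ and $b_k$, all entries of $Tu$ vanish except the last, which is $\gamma_NS_{N+1}/t_N$. Thus

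$$t_0/\gamma_1=(T^{-1})_{1N}\,\gamma_NS_{N+1}/t_N .$$

By (3.3), $t_0\ge2\gamma_0\gamma_1/L$, $t_N\ge\gamma_N^2/L$ and $S_{N+1}\le\gamma_0^2/\ell$. With (6.3), these give $\gamma_N\le2\kappa^3r^{N-1}\gamma_0$. Hence $q_{N+1}\le4\kappa^7r^{2N-2}q_0$. By Step 3, $r\le(\sqrt K-1)/(\sqrt K+1)$. Together with Step 1, this proves the theorem. □

In particular, the worst case for a given $\kappa$ occurs in at most $3m+6$ variables, next to a quadratic on which the linear method terminates within $m+2$ steps.

It remains to evaluate $K$. Put $M=m+1$. For $\kappa>1$, let $\varphi=\varphi(\kappa)$ be the unique root of

$$\cos M\varphi=\sqrt\kappa\,\sin\varphi\qquad\text{in }\bigl(0,\pi/(2M+2)\bigr),$$

and put $E(\kappa)=\cot M\varphi\,\cot\varphi$.

**Theorem 6.2.** *(i) For $m=1$, $r_1([\ell,L])=(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$.*

*(ii) For every $m\ge1$,*

$$E(\kappa)\le\sqrt{K_m(\kappa)}\le E\Bigl(\frac{\kappa}{\cos^2(\pi/(2M))}\Bigr),\qquad \max\Bigl\{\sqrt\kappa,\frac\kappa M\Bigr\}\le E(\kappa)\le\sqrt\kappa+\frac\kappa M. \tag{6.5}$$

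*In particular, (1.6) holds.*

*(iii) If $m,\kappa\to\infty$ with $M/\sqrt\kappa\to u\in(0,\infty)$, then $\sqrt{K_m(\kappa)/\kappa}\to1/\sin\psi$, where $\psi\in(0,\pi/2)$ solves $\psi=u\cos\psi$.*

*Proof.* (i) For an admissible interval, (6.2) and the Kantorovich inequality give

$$\frac{1+r^2}{1-r^2}=\int x\,d\nu\int\frac{d\nu}x\le\frac{(\kappa+1)^2}{4\kappa}.$$

Equality holds if $\nu$ has equal masses at $\ell$ and $L$, with $\ell'+L'=\ell+L$ and $\sqrt{\ell'L'}=2\ell L/(\ell+L)$. This interval contains $[\ell,L]$ and is therefore admissible. Solving for $r$ gives (i).

(ii) We use a quadrature rule of Szegő type (compare [11]). Given $\mathcal I$, let

$$B(\zeta)=\zeta^M\frac{\zeta-r}{1-r\zeta}.$$

The rational function $(1-B)/(1+B)$ has positive real part in the unit disc, equals $1$ at the origin, and is imaginary on the circle away from its poles. Hence

$$\frac{1-B(\zeta)}{1+B(\zeta)}=\int\frac{e^{i\theta}+\zeta}{e^{i\theta}-\zeta}\,d\tilde\nu(\theta),$$

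where $\tilde\nu$ is a probability measure with positive masses at the $M+1$ solutions of $B=-1$. Since $B(\zeta)=O(\zeta^M)$, we have $\int\cos j\theta\,d\tilde\nu=0$ for $1\le j\le m$. Since $B(r)=0$, we have $\int(1-r^2)|1-re^{i\theta}|^{-2}d\tilde\nu=1$. So the image of $\tilde\nu$ under $x(\theta)$ is a measure on $\mathcal I$ satisfying (6.2).

With $\theta=2\phi$, the equation $B=-1$ reads

$$\sqrt{\ell'}\cos M\phi\cos\phi=\sqrt{L'}\sin M\phi\sin\phi.$$

Its least positive root $\phi_1$ lies in $(0,\pi/(2M+2))$. This root and the least atom $x_{\min}=x(2\phi_1)$ satisfy

$$\cot M\phi_1\cot\phi_1=\sqrt{L'/\ell'},\qquad x_{\min}=L'\sin^2\phi_1/\cos^2M\phi_1. \tag{6.6}$$

Take $L'=L$ and $\sqrt{L'/\ell'}=E(\kappa)$. Then $\phi_1=\varphi(\kappa)$ and $x_{\min}=\ell$, so the interval is admissible. Hence $\sqrt K\ge E(\kappa)$.

Conversely, let $\mathcal I$ be admissible with measure $\nu$. Let $Q$ be a real polynomial of degree $m$ vanishing at the solutions of $B=-1$ other than $e^{\pm2i\phi_1}$. The function $(1-\ell/x)|Q(e^{i\theta})|^2$ is a combination of $x^{-1},\dots,x^m$ and is nonnegative on the support of $\nu$. Its integral against $\tilde\nu$ is therefore nonnegative, which means that $x_{\min}\ge\ell$.

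Next take $Q(\zeta)=\sum_{j=0}^{m-1}\sin((j+1)\pi/M)(-\zeta)^j$. Applying (6.2) to $(L-x)|Q|^2$ gives

$$L\ge\frac{\int x|Q|^2d\nu_{\mathcal I}}{\int|Q|^2d\nu_{\mathcal I}}=\frac{L'+\ell'}2+\frac{L'-\ell'}2\cos\frac\pi M\ge L'\cos^2\frac\pi{2M}.$$

Thus $L'/x_{\min}\le\kappa':=\kappa/\cos^2(\pi/(2M))$. By (6.6), $\phi_1\ge\varphi(\kappa')$, and so $\sqrt{L'/\ell'}\le E(\kappa')$.

For the bounds on $E$, note that

$$E(\kappa)=\sqrt\kappa\,\frac{\cos\varphi}{\sin M\varphi}=\kappa\,\frac{\sin2\varphi}{\sin2M\varphi}.$$

The lower bounds follow from $\sin M\varphi\le\cos\varphi$ and $\sin2M\varphi\le M\sin2\varphi$. The upper bound follows from

$$\frac1{\sin M\varphi}\le1+\frac{\cos^2M\varphi}{\sin M\varphi}=1+\frac{\sqrt\kappa\sin\varphi}{\tan M\varphi}\le1+\frac{\sqrt\kappa}M.$$

Since $\kappa'\le2\kappa$, we obtain (1.6).

(iii) In this limit $\kappa'/\kappa\to1$, and both $M\varphi(\kappa)$ and $M\varphi(\kappa')$ tend to $\psi$. The claim follows from (6.5). □

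## 7. CONCLUSIONS AND DISCUSSIONS

We have identified the best asymptotic rate that an extension of the linear conjugate gradient method with reach $m$ can guarantee under exact line searches. In this worst-case sense, the efficiency question of [4] is decided by the restart criterion. With (2.1), every member of the three-parameter family is optimal for all spectra at once, and no new formula of the same reach can improve on it.

The rate is governed by the age of the oldest vector in use. One checkpoint achieves as much as a full window of $m$ gradients. For $\kappa=10^4$, Theorem 6.2 shows that the best guarantee with $m=1$ requires about $50$ times as many iterations per digit as the bound for the linear method. With $m=99$ the ratio is about $1.5$.

The results have the following limits.

- The lower bound is asymptotic. We have not estimated the number of iterations before the chain is entered. The perturbation is small in its second derivatives, and we claim no bound on its third derivatives.
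- Definition 2.1 excludes Hessian information and the use of values at trial points of the line search.
- Rules that depend on $n$, such as a restart after every $n$ steps, are also excluded. One may, however, add dummy quadratic variables to the function of Theorem 4.2. The proof of Lemma 4.1 then shows that any such rule which reproduces the linear method follows the same run for its first $n$ iterations, however large $n$ is.
- The upper bound needs increasingly accurate line searches and a shrinking tolerance. Its constants $N$ and $\varepsilon$ come from a compactness argument.

It would be useful to have explicit values for these constants, and to know how the minimax rate changes when the line search has a fixed relative accuracy. Algorithm 2.2 has not been tested numerically.
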